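# MINIMAX ACQUISITION THROUGH AFFINE RISK PROFILES: EXACT COMPARISON AND THE PRICE OF SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sources share a $d$-dimensional bias confined to an ellipsoid, the exact minimax risk of a portfolio of observations has no closed form and need not be convex. Existing theory optimizes an affine surrogate, losing a factor of at most $5/4$, and shows that $(d+1)(d+2)/2$ observation types support an exact optimum. We ask whether the affine risks of two portfolios can decide which has the smaller exact risk. They can, provided they are compared at every bias radius. This comparison is equivalent to minimax dominance in every decision problem about the target. Moreover, $O(\log^2(1/\varepsilon))$ fixed radii determine the exact squared-error risk within a factor $1+\varepsilon$, in every dimension. It follows that $O(d\log^2(1/\varepsilon))$ observation types suffice for a $(1+\varepsilon)$-optimal portfolio, whereas we show that exact optimality can require $(1/2+o(1))d^2$. We also replace the $5/4$ guarantee by $1+\varepsilon$, using a number of semidefinite programs that depends only on $\varepsilon$.

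## 1 INTRODUCTION

An evaluation budget can be spread over human labels, automatic judges, and paired measurements. The cheaper sources may share several systematic errors, such as preferences for length or style. An analyst who can bound these errors needs to compare candidate portfolios, and would prefer a portfolio with few sources.

Anonymous (2026) formulates this problem for Gaussian observations. For a scalar bias, that paper reduces the exact risk to a bounded normal mean and proves that three observation types support an optimum. For a bias in a $d$-dimensional ellipsoid, its reduction leaves an unsolved $d$-dimensional minimax problem. Two guarantees remain: a semidefinite program comes within $5/4$ of the optimum, and an exact optimum needs at most $(d+1)(d+2)/2$ types.

The factor $5/4$ comes from the hardest one-dimensional subproblem, which determines the affine risk but only approximates the exact risk (Donoho, 1994). General matrix sparsification reaches accuracy $1+\varepsilon$ with $O(d/\varepsilon^2)$ types, provided an optimal design is already known (de Carli Silva et al., 2016). These results do not say how much of the exact problem can be recovered from affine calculations. In particular, if one portfolio beats another for affine estimators at every bias radius, must it also win when all estimators are allowed?

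We call the affine risk, viewed as a function of the bias radius, the *affine risk profile*. We answer the question affirmatively and use the answer to study sparsity.

- **Exact comparison.** One design has a smaller profile than another if and only if it has smaller minimax risk for every loss that depends on the target. The algebraic step is Ameur's (2003) theorem on Hilbert couples, for which we give a short finite-dimensional proof.
- **A dimension-free reduction.** The profile at $n=O(\log^2(1/\varepsilon))$ universal radii determines the exact risk within $1+\varepsilon$. An explicit subproblem of dimension at most $n$ is that close to the full problem, and so is an estimator built from $n$ ridge estimates.
- **The price of sparsity.** Accuracy $1+\varepsilon$ needs at most $(d+1)n$ types. Exact optimality can need $d(d-1)/2$, so the known quadratic bound is asymptotically sharp, including its constant. The scalar bound of three is sharp.
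- **Convex approximation of exact acquisition.** Up to $1+\varepsilon$, the exact risk is a minimum of finitely many semidefinite-representable convex functions. Their number is independent of the dimension and of the available types.

## 2 Observation model and affine risk profile

### 2.1 Observation types and designs

Write $\vartheta=(\theta,\delta)\in\mathbb R\times\mathbb R^d$. The target $\theta$ is unrestricted. After a linear change of coordinates, the bias satisfies $|\delta|\le1$ in Euclidean norm.

A *menu* is a finite list of matrices $A_j\succeq0$, giving the information per unit cost of each observation type. A design is a vector of expenditures $y\ge0$ with $\mathbf 1^\top y\le B$, fixed before sampling. Its data have the sufficient statistic

$$U\sim\mathcal N(M\vartheta,M),\qquad M=M(y)=\sum_jy_jA_j. \tag{1}$$

Let $\mathcal R(M)$ be the minimax squared-error risk for $\theta$ over all estimators, and let $V=\min_y\mathcal R(M(y))$. We consider menus with $V<\infty$. This is the ellipsoidal model of Anonymous (2026, Appendix D), which we call the *acquisition model*.

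### 2.2 The profile

A slightly larger class is convenient. An *ellipsoidal problem* is a triple $\mathcal E=(M,P,e)$ of any finite dimension, with $M,P\succeq0$, $M+P\succ0$, and $e\neq0$. One observes $U\sim\mathcal N(M\vartheta,M)$, knows that $\vartheta^\top P\vartheta\le1$, and has target $\theta=e^\top\vartheta$. Its minimax squared-error risk is $\mathcal R(\mathcal E)$.

In the acquisition model, $e$ is the first coordinate vector and $P=I-ee^\top$. The condition $M+P\succ0$ then means $e^\top Me>0$, and the risk is infinite without it.

The profile of $\mathcal E$ is

$$\phi_{\mathcal E}(\lambda)=e^\top(M+\lambda P)^{-1}e=\max_x\{2e^\top x-x^\top(M+\lambda P)x\},\qquad\lambda>0. \tag{2}$$

The maximizer is $x_\lambda=(M+\lambda P)^{-1}e$. When the ellipsoid has radius $\lambda^{-1/2}$, the ridge estimate $x_\lambda^\top U$ is affine minimax and has worst-case risk $\phi_{\mathcal E}(\lambda)$. The classical comparison (Donoho, 1994) reads

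$$\mathcal R(\mathcal E)\le\phi_{\mathcal E}(1)\le\tfrac54\mathcal R(\mathcal E). \tag{3}$$

In the acquisition model we write $\phi_M$ for the profile.

## 3 Comparing designs

### 3.1 Profile dominance

**Theorem 1 (Exact comparison).** *For ellipsoidal problems $\mathcal E=(M,P,e)$ and $\mathcal E'=(M',P',e')$, possibly of different dimensions, the following are equivalent.*

1. *$\phi_{\mathcal E}(\lambda)\le\phi_{\mathcal E'}(\lambda)$ for every $\lambda>0$.*
2. *There is a matrix $L$ with*
$$L^\top M'L\preceq M,\qquad L^\top P'L\preceq P,\qquad L^\top e'=e. \tag{4}$$
3. *For every action space and every nonnegative measurable loss depending on the action and the target, the minimax risk over randomized rules is no larger in $\mathcal E$ than in $\mathcal E'$.*

*In particular, $\phi_{\mathcal E}\le c\,\phi_{\mathcal E'}$ implies $\mathcal R(\mathcal E)\le c\,\mathcal R(\mathcal E')$ for every $c>0$.*

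The map $L$ preserves the target and sends admissible parameters to admissible parameters. Data from $\mathcal E$ at $\vartheta$ can then simulate data from $\mathcal E'$ at $L\vartheta$. Estimators, tests, and confidence intervals all transfer with their worst-case guarantees.

Thus the exact minimax risk is a monotone functional of the profile, and the functional is the same in every dimension. The uncertainty in Equation (3) comes entirely from reading the profile at a single point.

### 3.2 Finitely many radii

**Theorem 2 (Universal radii).** *There is an absolute constant $C$ with the following property. For each $\varepsilon\in(0,1]$, there are explicit numbers $\lambda_1,\dots,\lambda_n>0$, with $n=n(\varepsilon)\le C\log^2(2/\varepsilon)$, such that any two ellipsoidal problems whose profiles agree at these points satisfy*

$$\mathcal R(\mathcal E)\le(1+\varepsilon)\mathcal R(\mathcal E').$$

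The proof has a statistical part and an analytic part. First, the exact risk is insensitive to the profile outside a window whose endpoints are polynomial in $\varepsilon$ and $1/\varepsilon$. Second, rational interpolation recovers a profile on this window from $O(\log(1/\varepsilon))$ points per unit of $\log\lambda$. Appendix C gives both arguments.

**Corollary 3 (Small subproblems and few statistics).** *In the acquisition model, let $e^\top Me>0$.*

1. *Restricting $\vartheta$ to $\operatorname{span}\{x_{\lambda_1},\dots,x_{\lambda_n}\}$ leaves a problem with minimax risk at least $\mathcal R(M)/(1+\varepsilon)$.*
2. *Some function of the ridge estimates $x_{\lambda_1}^\top U,\dots,x_{\lambda_n}^\top U$ has worst-case risk at most $(1+\varepsilon)\mathcal R(M)$ over the full parameter set.*

One direction and one ridge estimate give the classical factor $5/4$. With $n$ of each, the factor is $1+O(\exp(-c\sqrt n))$ for an absolute $c>0$, regardless of the dimension or conditioning of $M$.

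## 4 Sparse portfolios

Let $N(d,\varepsilon)$ be the least integer such that every menu with a $d$-dimensional bias admits, at every budget, a design with at most $N(d,\varepsilon)$ types and risk at most $(1+\varepsilon)V$.

### 4.1 Near-optimal portfolios

**Theorem 4 (Sparsification).** *Let $\varepsilon\in(0,1]$ and let $y$ be any design with finite risk. One linear program produces a design $\widetilde y$ of no greater cost, with at most $(d+1)n(\varepsilon)$ types, such that $\mathcal R(M(\widetilde y))\le(1+\varepsilon)\mathcal R(M(y))$. Hence*

$$N(d,\varepsilon)\le C(d+1)\log^2(2/\varepsilon). \tag{5}$$

The linear program preserves the $n$ vectors $Mx_{\lambda_i}$ and may change the rest of the information matrix substantially. This freedom reduces the dependence on accuracy from $\varepsilon^{-2}$ to $\log^2(1/\varepsilon)$. Using only $\lambda=1$ preserves the affine risk with $d+1$ types, as in classical $c$-optimal design.

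### 4.2 Exact portfolios

**Theorem 5 (Necessary support).**

1. ***Exact optimality.*** *For every $d\ge1$,*
$$\binom d2\le N(d,0)\le\binom{d+2}2. \tag{6}$$
2. ***Scalar bias.*** *$N(1,0)=3$.*
3. ***Dependence on accuracy.*** *$\displaystyle\lim_{\varepsilon\downarrow0}\liminf_{d\to\infty}N(d,\varepsilon)/d=\infty$.*

*The lower bounds also hold if every menu must contain a trusted type.*

The upper bounds in parts 1 and 2 are due to Anonymous (2026). Part 1 shows that allowing nonlinear estimators raises the necessary number of types from at most $d+1$ to about $d^2/2$. Part 3 shows that the coefficient of $d$ in Equation (5) must diverge as $\varepsilon\downarrow0$. In particular, no bound of the form $O(d)+f(\varepsilon)$ is possible.

For part 1, we construct an information matrix whose minimax estimator uses every direction of the data. We then surround it with a simplex of observation types, none of whose mixtures improves its profile. Theorem 1 forces the centre of the simplex to be the only optimum. Appendix D contains the proofs.

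## 5 An example and an approximation scheme

### 5.1 Comparison across dimensions

**Example 6.** Consider a design with two bias coordinates and a design with one:

$$M=\begin{bmatrix}3&1&1\\1&1&0\\1&0&3\end{bmatrix},\qquad M'=\begin{bmatrix}3&2\\2&3\end{bmatrix}.$$

Schur complements give

$$\frac1{\phi_M(\lambda)}-\frac1{\phi_{M'}(\lambda)}=\frac3{3+\lambda}-\frac1{1+\lambda}=\frac{2\lambda}{(1+\lambda)(3+\lambda)}>0.$$

The first design is therefore at least as good as the second for every loss, although neither minimax problem has been solved.

### 5.2 Optimizing the exact risk

**Theorem 7 (Finitely many convex programs).** *For each $\varepsilon\in(0,1]$, there are a grid $\mathcal G\subset(0,\infty)$ and a list $\mathcal V$ of positive functions on $\mathcal G$, both depending only on $\varepsilon$, with*

$$|\mathcal G|=O(\varepsilon^{-1}\log(2/\varepsilon)),\qquad\log|\mathcal V|=O(\log^3(2/\varepsilon)),$$

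*such that every ellipsoidal problem satisfies*

$$\mathcal R(\mathcal E)\le\min_{v\in\mathcal V}\max_{\lambda\in\mathcal G}\frac{\phi_{\mathcal E}(\lambda)}{v(\lambda)}\le(1+\varepsilon)\mathcal R(\mathcal E). \tag{7}$$

For each $v\in\mathcal V$, solve the semidefinite program

$$\min_{y\ge0,\ \mathbf 1^\top y\le B,\ t}\ t\qquad\text{s.t.}\qquad\begin{bmatrix}M(y)+\lambda P&e\\e^\top&t\,v(\lambda)\end{bmatrix}\succeq0\quad(\lambda\in\mathcal G). \tag{8}$$

By Equation (7), the program with the smallest value returns a design with exact risk at most $(1+\varepsilon)V$. Theorem 4 makes that design sparse at the cost of one more factor $1+\varepsilon$. The list $\mathcal V$ comes from a packing argument, and we do not bound the one-time cost of tabulating it.

## 6 Related work

**Acquisition under bounded bias.** Anonymous (2026) supplies the model, the $5/4$ design guarantee, and the quadratic upper bound on support. Epanomeritakis & Viviano (2026) choose experiments by approximating an oracle frontier between variance and bias sensitivity. For ellipsoidal bias, Theorem 1 shows that the affine trade-off also orders exact minimax risks under every loss.

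**Linear functionals in Gaussian noise.** The modulus of continuity determines the affine minimax risk and approximates the unrestricted risk (Donoho, 1994). Armstrong et al. (2020) describe the bias–variance frontier in regularized regression and bound the efficiency loss of linear procedures. The profile encodes the same information as the modulus, as Appendix B.3 makes explicit. On ellipsoids it therefore determines the unrestricted risk exactly.

**Comparison of experiments and interpolation.** Linear normal experiments with a common unrestricted parameter are ordered by their information matrices (Hansen & Torgersen, 1974). Theorem 1 is the minimax counterpart for a scalar target with a bounded nuisance. Its implication (1) ⇒ (2) is, after duality, Ameur's (2003) theorem that Hilbert couples are exact Calderón couples; see also Ameur (2014, Theorem 2.1). That implication is not new. Appendix B.1 derives it from Lagrange multipliers to keep the paper self-contained.

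**Sparse designs and rational approximation.** Support bounds linear in the dimension for a single linear criterion go back to Elfving (1952). Spectral sparsification preserves a whole information matrix with $O(d/\varepsilon^2)$ types (Batson et al., 2012; de Carli Silva et al., 2016). Our interpolation step uses geometrically spaced nodes as in Newman (1964), together with the skeleton formula for the Cauchy kernel (Oseledets, 2007).

## 7 Conclusion

The affine risk profile determines and orders exact minimax risks under an ellipsoidal bias. A polylogarithmic number of its values gives accuracy $1+\varepsilon$. Near-optimal portfolios therefore have size linear in the bias dimension, while exact optima can have quadratic size. We have not shown that the exponent two in Equation (5) is optimal, and Equation (6) determines $N(d,0)$ only up to an additive $2d+1$. Numerical constants have not been optimized.

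## REFERENCES

Y. Ameur. The Calderón problem for Hilbert couples. *Arkiv för Matematik*, 41:203–231, 2003.

Y. Ameur. Interpolation between Hilbert spaces. arXiv:1401.6090, 2014.

Anonymous. Minimax acquisition under a shared bounded bias: Critical windows and sparse portfolios. Submitted to ICLR 2027, 2026.

T. B. Armstrong, M. Kolesár, and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 12(1), 2016. arXiv:1107.0088.

D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270, 1994.

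G. Elfving. Optimum allocation in linear regression theory. *The Annals of Mathematical Statistics*, 23:255–262, 1952.

A. Epanomeritakis and D. Viviano. Learning what to learn: Experimental design when combining experimental with observational evidence. arXiv:2510.23434, 2026.

T. S. Ferguson. *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press, 1967.

O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *The Annals of Statistics*, 2:367–373, 1974.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

I. V. Oseledets. Lower bounds for separable approximations of the Hilbert kernel. *Sbornik: Mathematics*, 198:425–432, 2007.

H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

## A Appendix overview and conventions

Appendix B proves Theorem 1. Appendix C proves the approximation results, and Appendix D proves the lower bounds. Besides Equation (3), we use three known statistical facts.

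**(F1) Compact minimax theorem.** For a linear target in a Gaussian shift model with a compact parameter set, a least-favourable prior exists. Its Bayes risk equals the minimax squared-error risk, and its posterior mean is minimax (see Ferguson, 1967).

**(F2) Van Trees bound.** If $\xi\in[-h,h]$ is observed with Gaussian precision $r$, the prior density $h^{-1}\cos^2(\pi\xi/(2h))$ has Bayes risk at least $(r+\pi^2/h^2)^{-1}$ (Van Trees, 1968).

**(F3) Residual reduction.** In the acquisition model, write $M=\left[\begin{smallmatrix}a&ak^\top\\ak&R+akk^\top\end{smallmatrix}\right]$ with $a>0$. The statistics

$$T=U_\theta/a\sim\mathcal N(\theta+k^\top\delta,1/a),\qquad W=U_\delta-kU_\theta\sim\mathcal N(R\delta,R)$$

are independent. Let $\widehat\ell(W)$ be the minimax rule from (F1) for estimating $k^\top\delta$ from $W$, with maximum risk $m_k(R)$. Then $T-\widehat\ell(W)$ is minimax and $\mathcal R(M)=1/a+m_k(R)$ (Anonymous, 2026, Theorem 11 and Appendix E.2).

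Any two positive-semidefinite matrices are simultaneously diagonalizable by congruence. In a basis where $M=\operatorname{diag}(m_i)$, $P=\operatorname{diag}(p_i)$, and $e=(f_i)$,

$$\phi_{\mathcal E}(\lambda)=\sum_i\frac{f_i^2}{m_i+\lambda p_i}. \tag{9}$$

Hence $\phi_{\mathcal E}(\lambda)$ is nonincreasing and $\lambda\phi_{\mathcal E}(\lambda)$ is nondecreasing. Multiplying $e$ by $\sqrt c$ multiplies both the profile and the risk by $c$. This rescaling gives the last assertion of Theorem 1 once the equivalence is proved.

## B Proof of the comparison theorem

### B.1 Profile dominance gives a linear map

**Step 1: regularization.** For $\eta>0$, replace $(M,P)$ by $(M+\eta P,P+\eta M)$, and do the same for the primed matrices. All four matrices become positive definite. For these new matrices, condition (1) gives

$$e^\top(\alpha M+\beta P)^{-1}e\le e'^\top(\alpha M'+\beta P')^{-1}e'\qquad(\alpha,\beta\ge0,\ \alpha+\beta>0). \tag{10}$$

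Suppose that $L_\eta$ solves the regularized version of Equation (4). Adding its two inequalities gives $L_\eta^\top(M'+P')L_\eta\preceq M+P$ for the original matrices. Thus $L_\eta$ is bounded, and any limit point as $\eta\downarrow0$ solves the original Equation (4). We may therefore assume positive definiteness and Equation (10).

**Step 2: a convex program.** Maximize $2t$ over $(L,t)$ subject to

$$L^\top e'=te,\qquad L^\top M'L\preceq M,\qquad L^\top P'L\preceq P.$$

The feasible set is compact, and $(0,0)$ satisfies both inequalities strictly. An optimum therefore exists, has $t\ge0$, and admits Lagrange multipliers (Boyd & Vandenberghe, 2004, Section 5.9). Denote them by $2g$, $G\succeq0$, and $H\succeq0$. Stationarity and complementary slackness give

$$g^\top e=1,\qquad e'g^\top=M'LG+P'LH, \tag{11}$$

$$L^\top M'LG=MG,\qquad L^\top P'LH=PH. \tag{12}$$

**Step 3: diagonalizing the multipliers.** Choose a basis $(z_i)$ such that

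$$G=\sum_i\alpha_iz_iz_i^\top,\qquad H=\sum_i\beta_iz_iz_i^\top,\qquad\alpha_i,\beta_i\ge0.$$

Write $g=\sum_ic_iz_i$ and fix $i$ with $c_i\ne0$. Put $A=\alpha_iM+\beta_iP$ and $A'=\alpha_iM'+\beta_iP'$. Applying the matrix identities in Equations (11) and (12) to the $i$th dual basis vector gives

$$A'Lz_i=c_ie',\qquad Az_i=L^\top A'Lz_i=c_ite.$$

The first identity shows that $\alpha_i+\beta_i>0$, so $A$ and $A'$ are invertible. Substituting both identities into $e'^\top Lz_i=te^\top z_i$ yields

$$e'^\top A'^{-1}e'=t^2\,e^\top A^{-1}e.$$

Equation (10) now gives $t\ge1$, and $L/t$ solves Equation (4).

### B.2 The linear map transfers decision rules

Assume Equation (4) and put $S=M'LM^\dagger$. Since $\ker M\subset\ker(M'L)$, we have $SM=M'L$. Since $\|M'^{1/2}L(M^\dagger)^{1/2}\|\le1$, we also have $SMS^\top\preceq M'$.

Adding independent $\mathcal N(0,M'-SMS^\top)$ noise to $SU$ therefore produces a vector with law $\mathcal N(M'L\vartheta,M')$. This is the observation in $\mathcal E'$ at parameter $L\vartheta$. That parameter is admissible and has target $e'^\top L\vartheta=e^\top\vartheta$. Every rule for $\mathcal E'$ thus gives a rule for $\mathcal E$ with no larger maximum risk, which proves (3). For squared loss, averaging removes the randomization without increasing risk.

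### B.3 Testing recovers the profile

For $t>0$, define

$$\mathcal C_t=\{\vartheta:e^\top\vartheta=t,\ \vartheta^\top P\vartheta\le1\},\qquad D_{\mathcal E}(t)=\min_{\vartheta\in\mathcal C_t}\vartheta^\top M\vartheta,$$

with value $+\infty$ if $\mathcal C_t$ is empty. Consider actions $\sigma\in\{-1,1\}$ and loss $\mathbf 1\{\theta=-\sigma t\}$. The minimax risk is $\Phi(-\sqrt{D_{\mathcal E}(t)})$, where $\Phi$ is the standard normal distribution function.

To see this, let $\vartheta_0$ attain the minimum. Testing $\vartheta_0$ against $-\vartheta_0$ gives the lower bound. Convexity gives $\vartheta_0^\top M\vartheta\ge D_{\mathcal E}(t)$ on $\mathcal C_t$, so the sign of $\vartheta_0^\top U$, with ties broken by a fair coin, attains it. If $\mathcal C_t$ is empty, the loss vanishes.

Condition (3) therefore implies $D_{\mathcal E}\ge D_{\mathcal E'}$. Condition (1) follows from

$$\frac1{\phi_{\mathcal E}(\lambda)}=\min_{e^\top x=1}x^\top(M+\lambda P)x=\inf_{t>0}\frac{D_{\mathcal E}(t)+\lambda}{t^2}.\qquad\square$$

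## C Proofs for finitely many radii

Throughout this section, $0<s\le1/20$, $\bar\lambda=14s^{-3}$, and $I_s=[s,\bar\lambda]$.

### C.1 A finite window controls the risk

**Lemma 8 (Window comparison).** *If $\phi_{\mathcal E}\le c\,\phi_{\mathcal E'}$ on $I_s$, then $\mathcal R(\mathcal E)\le c\exp(4s)\,\mathcal R(\mathcal E')$.*

*Proof.* By rescaling, assume $c=1$.

**Step 1: weak information can be discarded.** Let $\mathcal E_s=(M+sP,P,e)$, whose profile is $\phi_{\mathcal E}(\lambda+s)$. Its observation can be written as $U+\sqrt sP^{1/2}Z$, where $Z\sim\mathcal N(\mu,I)$ is independent of $U$ and $\mu=\sqrt sP^{1/2}\vartheta$. Note that $|\mu|^2\le s$.

Given an estimator $\widehat\theta(U,Z)$ with finite maximum risk, define $\bar\theta(U)=\int\widehat\theta(U,z)\gamma(z)\,dz$, where $\gamma$ is the standard normal density. Cauchy–Schwarz gives

$$(\bar\theta(U)-\theta)^2\le\int(\widehat\theta(U,z)-\theta)^2\gamma(z-\mu)\,dz\int\frac{\gamma(z)^2}{\gamma(z-\mu)}\,dz.$$

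The last integral equals $\exp(|\mu|^2)$. Hence

$$\mathcal R(\mathcal E)\le\exp(s)\,\mathcal R(\mathcal E_s). \tag{13}$$

**Step 2: precisely measured coordinates are nearly unrestricted.** Diagonalize $\mathcal E'$ as in Equation (9), and put $\kappa=\pi^2/s^2$. Call coordinate $i$ *high* if $m_i>\kappa p_i$, and *low* otherwise. Every low coordinate has $p_i>0$.

Let $\sigma^2=\sum_{\rm high}f_i^2/m_i$. Let $r_0$ and $\phi_0$ be the risk and profile of the problem formed by the low coordinates, with both set to zero if its target vanishes. We claim that

$$\mathcal R(\mathcal E')\ge(1-s)(r_0+\sigma^2). \tag{14}$$

Restrict the low coordinates to the compact set $\sum_{\rm low}p_i\vartheta_i^2\le1-s$. Their profile becomes $\phi_0(\lambda/(1-s))\ge(1-s)\phi_0(\lambda)$. By Theorem 1 and (F1), some prior on this set has Bayes risk at least $(1-s)r_0$.

If $\sigma=0$, set the high coordinates to zero. Otherwise, set them to $\vartheta_i=\xi f_i/(m_i\sigma^2)$ with $|\xi|\le\pi\sigma/\sqrt s$. They contribute $\xi$ to the target, measure $\xi$ with precision $\sigma^{-2}$, and satisfy

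$$\sum_{\rm high}p_i\vartheta_i^2\le\frac{\xi^2}{\kappa\sigma^2}\le s.$$

By (F2), some prior on $\xi$ has Bayes risk at least $\sigma^2/(1+s)\ge(1-s)\sigma^2$. The product of the two priors is supported on admissible parameters. Its posterior factorizes, so the Bayes risks add. This proves Equation (14).

**Step 3: a profile that dominates everywhere.** Put $v=\sigma^2+sr_0>0$. Form $\mathcal E^+$ from the low problem by adding to its target one unrestricted coordinate, observed independently with variance $v$. Then $\phi_{\mathcal E^+}=\phi_0+v\ge\phi_{\mathcal E'}$. Estimating the new coordinate without bias gives

$$\mathcal R(\mathcal E^+)\le r_0+v\le\frac{1+s}{1-s}\,\mathcal R(\mathcal E'). \tag{15}$$

Low coordinates have $m_i/p_i\le\kappa$. Equations (9) and (3) therefore give

$$\phi_0(\bar\lambda)\le\frac{\kappa+1}{\bar\lambda}\phi_0(1)\le\frac{5(\pi^2+s^2)}{56}\,sr_0\le sr_0,$$

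so $\phi_{\mathcal E'}(\bar\lambda)\le v$. Now take any $\lambda>0$.

- If $\lambda+s\le\bar\lambda$, then $\phi_{\mathcal E}(\lambda+s)\le\phi_{\mathcal E'}(\lambda+s)\le\phi_{\mathcal E^+}(\lambda)$.
- If $\lambda+s>\bar\lambda$, then $\phi_{\mathcal E}(\lambda+s)\le\phi_{\mathcal E}(\bar\lambda)\le v\le\phi_{\mathcal E^+}(\lambda)$.

Theorem 1 gives $\mathcal R(\mathcal E_s)\le\mathcal R(\mathcal E^+)$. Combine this with Equations (13) and (15), using $(1+s)/(1-s)\le\exp(3s)$. □

Profiles depend continuously on $(M,P)$, uniformly on each $I_s$. Lemma 8 therefore also shows that $\mathcal R(M,P,e)$ is continuous on the set of pairs $M,P\succeq0$ with $M+P\succ0$.

### C.2 Rational interpolation

Define

$$q=\lceil\log_2(1/s)\rceil,\qquad n=1+q\lceil\log(14s^{-4})\rceil,\qquad\lambda_i=s\exp\!\Big(\frac{i-1}q\Big)\quad(1\le i\le n). \tag{16}$$

**Lemma 9 (Interpolation of profiles).** *There are functions $c_1,\dots,c_n$ on $I_s$, depending only on $s$, such that for every profile $\phi$ the function $\Pi\phi=\sum_i\phi(\lambda_i)c_i$ satisfies $|\phi-\Pi\phi|\le s\phi$ on $I_s$.*

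*Proof.* Let $\zeta(z)=\prod_i(z-\lambda_i)/(z+\lambda_i)$. Then $|\zeta|\le1$ on $[0,\infty)$ and $\zeta(z)\zeta(-z)=1$.

For $\lambda\in I_s$, at least $q$ nodes satisfy $|\log(\lambda/\lambda_i)|\le1$. Each contributes a factor of modulus at most $\tanh(1/2)<1/2$. Thus $|\zeta(\lambda)|\le s$.

There are coefficients $c_i(\lambda)$ such that, identically in $r$,

$$\frac{1-\zeta(\lambda)\zeta(r)}{r+\lambda}=\sum_i\frac{c_i(\lambda)}{r+\lambda_i}.$$

This is immediate if $\lambda$ is a node. Otherwise, the left side has a removable singularity at $-\lambda$, has simple poles at the points $-\lambda_i$, and vanishes at infinity, so the identity is its partial fraction expansion. Taking $r=m/p$ gives

$$\left|\frac1{m+\lambda p}-\sum_i\frac{c_i(\lambda)}{m+\lambda_ip}\right|\le\frac s{m+\lambda p}\qquad(m\ge0,\ p>0).$$

The case $p=0<m$ follows by continuity. Sum these inequalities using Equation (9). □

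### C.3 Universal radii and sparse designs

**Proof of Theorem 2.** Take $s=\varepsilon/20$ in Equation (16). If the profiles agree at the nodes, Lemma 9 gives $(1-s)\phi_{\mathcal E}\le(1+s)\phi_{\mathcal E'}$ on $I_s$. Lemma 8 bounds the ratio of the risks by $\exp(7s)\le1+\varepsilon$. □

We use the following consequence in the acquisition model. Let $e^\top Me>0$, and let $X$ have columns $x_{\lambda_1},\dots,x_{\lambda_n}$, computed from $M$. Then

$$\widetilde M\succeq0,\quad\widetilde MX=MX\qquad\Longrightarrow\qquad\mathcal R(\widetilde M)\le(1+\varepsilon)\mathcal R(M). \tag{17}$$

Indeed, $(\widetilde M+\lambda_iP)x_{\lambda_i}=e$. If $e^\top\widetilde Me=0$, then $\widetilde Me=Pe=0$, which would give $e^\top e=0$. Hence $\widetilde M$ defines an ellipsoidal problem, and its profile at $\lambda_i$ is $e^\top x_{\lambda_i}=\phi_M(\lambda_i)$. Theorem 2 applies.

**Proof of Corollary 3.** The profile of the restricted problem is the maximum in Equation (2) over the column space of $X$. It agrees with $\phi_M$ at every node, which proves part 1.

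For part 2, the statistic $MX(X^\top MX)^\dagger X^\top U$ depends only on the ridge estimates. Its law is $\mathcal N(\widetilde M\vartheta,\widetilde M)$, where $\widetilde M=MX(X^\top MX)^\dagger X^\top M$. Since $\widetilde MX=MX$, Equation (17) applies. The minimax risk for $\widetilde M$ is attained by (F3). □

**Proof of Theorem 4.** Compute $X$ from $M(y)$ and solve

$$\min\ \mathbf 1^\top\widetilde y\qquad\text{s.t.}\qquad\widetilde y\ge0,\quad M(\widetilde y)X=M(y)X.$$

The vector $y$ is feasible, and there are $(d+1)n$ equality constraints. A basic optimal solution therefore has no greater cost and at most $(d+1)n$ nonzero entries. Equation (17) bounds its risk. □

### C.4 The approximation scheme

**Proof of Theorem 7.** Take $s=\varepsilon/20$. Let $\mathcal S$ be the set of profiles of all ellipsoidal problems with risk one. Equations (3) and (9) give

$$1/\bar\lambda\le\phi\le5/(4s)\quad\text{on }I_s\qquad(\phi\in\mathcal S).$$

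The functions $\Pi\phi$ thus lie in a ball of radius $2/s$, for the supremum norm on $I_s$, in a space of dimension at most $n$. Choose a maximal set $\Psi\subset\mathcal S$ whose images under $\Pi$ are pairwise more than $s/\bar\lambda$ apart. Comparing volumes gives

$$|\Psi|\le(1+4\bar\lambda/s^2)^n=\exp\{O(\log^3(2/\varepsilon))\}.$$

Set $\mathcal G=\{s\exp(js):j=0,1,\dots\}\cap I_s$ and $\mathcal V=\{\exp(-5s)\psi|_{\mathcal G}:\psi\in\Psi\}$.

For the upper bound, rescale so that $\mathcal R(\mathcal E)=1$. By maximality, some $\psi\in\Psi$ satisfies $|\Pi\phi_{\mathcal E}-\Pi\psi|\le s/\bar\lambda\le s\psi$ on $I_s$. Lemma 9 gives $(1-s)\phi_{\mathcal E}\le(1+2s)\psi$. The middle term of Equation (7) is therefore at most $\exp(9s)\le1+\varepsilon$.

For the lower bound, suppose that $\phi_{\mathcal E}\le t\exp(-5s)\psi$ on $\mathcal G$ for some $\psi\in\Psi$. Each $\lambda\in I_s$ lies in $[g,g\exp(s)]$ for some $g\in\mathcal G$. The two monotonicity properties of profiles give $\phi_{\mathcal E}(\lambda)\le\phi_{\mathcal E}(g)$ and $\psi(g)\le\exp(s)\psi(\lambda)$. Hence $\phi_{\mathcal E}\le t\exp(-4s)\psi$ on $I_s$, and Lemma 8 gives $\mathcal R(\mathcal E)\le t$. □

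## D Proofs for necessary support

### D.1 A design that needs all of its information

Put $K=100$ and define

$$k=(K^i)_{i=1}^d,\qquad R=\operatorname{diag}(K^{4i})_{i=1}^d,\qquad M_*=\begin{bmatrix}1&k^\top\\k&R+kk^\top\end{bmatrix}\succ0.$$

Let $\nu$ be least favourable for the residual problem in (F3). Its posterior mean is

$$\widehat\ell(w)=k^\top\nabla F_0(w),\qquad F_0(w)=\log\int\exp(w^\top\delta-\tfrac12\delta^\top R\delta)\,\nu(d\delta).$$

The function $F_0$ is smooth and convex, and $|\nabla F_0|\le1$. In particular, $\widehat\ell$ is continuous and bounded.

**Lemma 10 (Every direction is used).** *There is no $u\ne0$ such that $\widehat\ell(w+tu)=\widehat\ell(w)$ for all $w\in\mathbb R^d$ and $t\in\mathbb R$.*

*Proof.* Let $F(w)=\mathbb EF_0(w+R^{1/2}Z)$ with $Z$ standard normal, and put $g=k^\top\nabla F$. Then $F$ is convex and 1-Lipschitz, and $g(R\delta)=\mathbb E_\delta\widehat\ell(W)$. The squared bias of $\widehat\ell$ is at most $m_k(R)\le k^\top R^{-1}k\le1$, so

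$$|g(R\delta)-k^\top\delta|\le1\qquad(|\delta|\le1). \tag{18}$$

Suppose such a $u$ exists. Then $g$ is also constant along $u$. Choose $i$ maximizing $|u_i|K^{-i}$, and scale $u$ so that $u_i=K^{4i}$. Let $\mathbf e_i$ be the $i$th coordinate vector of $\mathbb R^d$, and put $w=R\mathbf e_i-u$. Then

$$w_i=0,\qquad|w_j|\le K^{3i+j},\qquad g(w)=g(R\mathbf e_i)\ge K^i-1.$$

Write $w=w^-+w^+$ and $k=k^-+k^+$, where the minus parts contain the coordinates $j<i$. Then $|w^-|\le2K^{4i-1}$ and $|k^-|\le2K^{i-1}$. Put $t=K^{3i}/4$ and $z=w^++tk^+$. Using convexity, then the Lipschitz bound, then convexity again,

$$\begin{aligned}g(w)&\le\frac{F(w+tk)-F(w)}t\le\frac{F(z)-F(w^+)}t+\frac{2|w^-|}t+|k^-|\\&\le g(z)+\frac{2|w^-|}t+2|k^-|\le g(z)+20K^{i-1}.\end{aligned}$$

The vector $\delta=R^{-1}z$ has $\delta_j=0$ for $j<i$, $\delta_i=1/4$, and $|\delta_j|\le\frac54K^{-3(j-i)}$ for $j>i$. It lies in the unit ball and satisfies $k^\top\delta\le K^i(1/4+2K^{-2})$. Equation (18) now yields

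$$K^i-1\le K^i(1/4+2K^{-2})+1+20K^{i-1}.$$

Dividing by $K^i$ gives $1\le1/4+2K^{-2}+22/K<1/2$, a contradiction. □

**Lemma 11 (Strict monotonicity).** *If $0\preceq M\preceq M_*$ and $M\ne M_*$, then $\mathcal R(M)>\mathcal R(M_*)$.*

*Proof.* The matrix $((M+M_*)/2)^{-1}-M_*^{-1}$ is nonzero and positive semidefinite, so it dominates $uu^\top$ for some $u=(u_0,\bar u)\ne0$. Then $M\preceq M_u:=(M_*^{-1}+uu^\top)^{-1}\preceq M_*$. Since more information cannot increase risk, it suffices to exclude $\mathcal R(M_u)=\mathcal R(M_*)$.

Under $M_*$, write $(Y_0,\bar Y)=M_*^{-1}U$, so that $T=Y_0+k^\top\bar Y$ and $W=R\bar Y$. Adding $\xi u$ to $(Y_0,\bar Y)$, with $\xi$ an independent standard normal variable, produces the corresponding observation for $M_u$. By (F3), a minimax rule for $M_u$ has the form

$$\widehat\theta=Y_0+\xi u_0+f(\bar Y+\xi\bar u)$$

with $f$ continuous.

Suppose the two risks are equal. The statistic $T-\widehat\theta$ depends only on $(\bar Y,\xi)$ and is therefore independent of $T$. It consequently estimates $k^\top\delta$ with maximum risk $m_k(R)$. It is thus Bayes for $\nu$, and equals the posterior mean $\widehat\ell(W)$ almost surely. By continuity, for all $x$ and $\xi$,

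$$k^\top x-\xi u_0-f(x+\xi\bar u)=\widehat\ell(Rx).$$

Setting $\xi=0$ identifies $f$. Substituting back gives

$$\widehat\ell(Rx+\xi R\bar u)=\widehat\ell(Rx)+\xi(u_0+k^\top\bar u).$$

Boundedness of $\widehat\ell$ forces $u_0+k^\top\bar u=0$. Hence $\bar u\ne0$ and $\widehat\ell$ is constant along $R\bar u$, contradicting Lemma 10. □

### D.2 Quadratically many types

**Proof of Theorem 5, part 1.** The lower bound is trivial for $d\le2$. Let $d\ge3$ and $m=\binom d2$.

**Step 1: the menu.** Compute $x_\lambda$ from $M_*$, and consider the space of symmetric matrices

$$\mathcal D=\{\Delta:\ x_\lambda^\top\Delta x_\lambda=0\text{ for all }\lambda>0,\ \ \operatorname{tr}(M_*^{-1}\Delta)=0\}.$$

By Cramer's rule, $\det(M_*+\lambda P)\,x_\lambda$ is a polynomial vector of degree at most $d$. The first condition therefore imposes at most $2d+1$ linear equations, and

$$\dim\mathcal D\ge\binom{d+2}2-(2d+2)=m-1.$$

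Choose affinely independent $\Delta_1,\dots,\Delta_m\in\mathcal D$ with sum zero, small enough that $A_j=M_*+\Delta_j\succ0$. Take $B=1$. The uniform design has information $M_*$.

**Step 2: uniqueness of the optimum.** Let $M=M(y)$ be feasible with $\mathcal R(M)\le\mathcal R(M_*)$. We have $x_\lambda^\top Mx_\lambda\le x_\lambda^\top M_*x_\lambda$, so Equation (2) gives $\phi_M\ge\phi_{M_*}$. Theorem 1 provides $L$ with

$$L^\top ML\preceq M_*,\qquad L^\top PL\preceq P,\qquad L^\top e=e.$$

The last two relations imply $Le=e$ and $L^\top L\preceq P+ee^\top=I$. In particular, $L^\top ML$ has positive target information. Applying Theorem 1 with the same $L$ gives

$$\mathcal R(L^\top ML)\le\mathcal R(M)\le\mathcal R(M_*).$$

Lemma 11 forces $L^\top ML=M_*$. Since $|\det L|\le1$, we obtain $\det(M_*^{-1}M)\ge1$. On the other hand,

$$\operatorname{tr}(M_*^{-1}M)=(d+1)\mathbf 1^\top y\le d+1.$$

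The arithmetic–geometric mean inequality, applied to the eigenvalues of $M_*^{-1/2}MM_*^{-1/2}$, gives $M=M_*$ and $\mathbf 1^\top y=1$. Affine independence then gives $y_j=1/m$ for all $j$. The unique optimum uses all $m$ types. □

### D.3 Three types for a scalar bias

**Proof of Theorem 5, part 2.** Let $d=1$. Fix $M_0\succ0$ with a nonzero off-diagonal entry, and put $r_0=\mathcal R(M_0)$. In the residual problem, the minimax rule is unique and bounded by (F1), while the affine minimax rule is unbounded. Hence $\eta:=\phi_{M_0}(1)-r_0>0$.

The set $\mathcal K=\{M\succeq0:\mathcal R(M)\le r_0\}$ is closed, by continuity and the bound $\mathcal R(M)\ge1/(e^\top Me)$. A singular $M\in\mathcal K$ has $R=0$ in (F3), so $\mathcal R(M)=1/a+k^2=\phi_M(1)$. With $x=(M_0+P)^{-1}e$, Equation (2) then gives

$$r_0\ge\phi_M(1)\ge\phi_{M_0}(1)-x^\top(M-M_0)x.$$

Thus $x^\top Mx\ge x^\top M_0x+\eta$ for every singular $M\in\mathcal K$.

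Consider the open set of matrices $\Omega=xx^\top+\Omega'$ with $\Omega'\succ0$ and $\operatorname{tr}(\Omega'M_0)<\eta$. For each such $\Omega$, the minimum

$$h(\Omega)=\min_{M\in\mathcal K}\operatorname{tr}(\Omega M)$$

is attained. Every minimizer is positive definite, because singular members of $\mathcal K$ give a larger value than $M_0$. The concave function $h$ is differentiable at some $\Omega$ in this open set. Each minimizer is a supergradient of $h$, so the minimizer $M_1$ at this $\Omega$ is unique.

Take as the menu three affinely independent positive-definite matrices with centroid $M_1$ in the plane $\operatorname{tr}(\Omega M)=h(\Omega)$, and let $B=1$. Any design with risk at most $\mathcal R(M_1)$ has information in $\mathcal K$ and satisfies $\operatorname{tr}(\Omega M(y))=h(\Omega)\mathbf 1^\top y\le h(\Omega)$. Hence $M(y)=M_1$ and $y=(1/3,1/3,1/3)$. □

### D.4 The coefficient of the dimension diverges

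**Proof of Theorem 5, part 3.** Fix $p\ge1$. In this proof, $M_*$, $P$, $e$, and $\vartheta=(\theta,\delta)$ refer to the problem of Appendix D.1 with bias dimension $p$.

**Step 1: a uniform gap.** Let $v_1,\dots,v_{p+2}\in\mathbb R^{p+1}$ be the vertices of a regular simplex centred at zero, with inradius $\rho$. Choose $\rho,\tau>0$ small enough that

$$Q_j:=M_*-\tau ee^\top-v_jv_j^\top\succeq M_*/2\qquad\text{for every }j.$$

The set

$$\mathcal K=\{M:\ M_*/2\preceq M\preceq M_*,\ \ \operatorname{tr}(M_*-M)\ge\min(\rho^2,\tau)/4\}$$

is compact. By Lemma 11 and continuity, there are $\varepsilon_p,\eta>0$ such that

$$\mathcal R(M,P+\eta I,e)>(1+\varepsilon_p)\mathcal R(M_*)\qquad(M\in\mathcal K). \tag{19}$$

**Step 2: the menu.** For an even integer $m$, add bias coordinates $z,w\in\mathbb R^m$ with $\sum_lw_l=0$. The constraint is $|\delta|^2+|z|^2+|w|^2\le1$, and the bias dimension is $d=p+2m-1$. For $l\le m$ and $j\le p+2$, give type $(l,j)$ the information form

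$$\vartheta^\top Q_j\vartheta+(v_j^\top\vartheta+\omega z_l)^2+\tau(\theta+\omega w_l)^2,$$

where $\omega^2=m(1+|v_1|^2)/\eta$. Take $B=1$.

Under the uniform design, the cross terms between $\vartheta$ and $(z,w)$ cancel, and the $\vartheta$ block is $M_*$. The profile is therefore $\phi_{M_*}$, and Theorem 1 gives $V\le\mathcal R(M_*)$.

**Step 3: sparse designs.** Let $y$ use fewer than $(p+2)m/2$ types. Scaling it up, we may assume $\mathbf 1^\top y=1$. There is a set $J$ of exactly $m/2$ indices $l$ for each of which some type $(l,j)$ is unused.

Put $y_l=\sum_jy_{lj}$ and $\bar v_l=\sum_jy_{lj}v_j/y_l$, with $\bar v_l=0$ if $y_l=0$. If $l\in J$ and $y_l>0$, then $\bar v_l$ lies on a facet of the simplex, so $|\bar v_l|\ge\rho$. Choose $c\in\mathbb R^m$ with zero sum as follows.

- If $\sum_{l\in J}y_l\ge1/4$, set $c=0$. In this case $\sum_ly_l|\bar v_l|^2\ge\rho^2/4$.
- Otherwise, set $c_l=1/2$ on $J$ and $c_l=-1/2$ off $J$. In this case $\sum_ly_l(2c_l+c_l^2)\le-1/4$.

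Restrict the parameter by $z_l=-\bar v_l^\top\vartheta/\omega$ and $w_l=c_l\theta/\omega$. Then $|z|^2+|w|^2\le\eta|\vartheta|^2$, and the information about $\vartheta$ is

$$M^y=M_*-\sum_ly_l\bar v_l\bar v_l^\top+\tau\sum_ly_l(2c_l+c_l^2)\,ee^\top.$$

Also $M^y\succeq\sum_{l,j}y_{lj}Q_j\succeq M_*/2$, so $M^y\in\mathcal K$ in both cases. The restriction map satisfies Equation (4), with $(M^y,P+\eta I,e)$ as the unprimed problem. Theorem 1 and Equation (19) give $\mathcal R(M(y))>(1+\varepsilon_p)V$. Therefore

$$N(p+2m-1,\varepsilon_p)\ge(p+2)m/2.$$

Adding a bias coordinate on which no type loads changes no profile, so $N$ is nondecreasing in $d$. Thus $\liminf_{d\to\infty}N(d,\varepsilon)/d\ge(p+2)/4$ whenever $\varepsilon\le\varepsilon_p$. Since $p$ was arbitrary, part 3 follows.

Finally, every type constructed in Appendices D.2–D.4 dominates a trusted type of sufficiently small positive rate. Moving trusted expenditure to any one constructed type increases neither the risk nor the support size. Adding such a trusted type to the menus therefore preserves all three lower bounds. □
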